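# Scaling Down Ordinal Embedding: The Price of a Missing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding represents objects by points that respect comparisons of the form "$a$ is closer to $b$ than to $c$." We ask how many comparisons survive when data from $\mathbb R^D$ is embedded in $d<D$ dimensions. For close comparisons we find a sharp threshold. Draw $n\ge\delta^{-(D+5)}$ points from a bounded density on the unit ball, $D\ge2$, and keep the comparisons within $\delta$ of a tie. With high probability, every embedding in $\mathbb R^{D-1}$ satisfies at most a $\frac12+O(\delta^{1/(2D)})$ fraction of them, with a constant depending on $D$ and the density bound. One missing dimension thus lowers accuracy from perfect to chance. When all comparisons count equally, every tie-free dataset has a planar embedding with Kendall's $\tau=\Omega(1/D)$, while some datasets allow only $O(d/D)$ in $\mathbb R^d$. The latter bound is tight for each fixed $d\ge2$, and for all $2\le d\le D$ on sign-symmetric data.

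## 1. Introduction

We study ordinal embedding into a space of too few dimensions. The data are points $Y=(y_1,\dots,y_n)$ in $\mathbb R^D$. A *triplet* $(a,b,c)$ of distinct objects asserts that its *head* $a$ is closer to $b$ than to $c$. An embedding $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ *satisfies* it if $\|x_a-x_b\|<\|x_a-x_c\|$. We place no restriction on how $X$ is found.

Recovery theory usually takes $d=D$, whereas applications usually have $d<D$. Anderton & Aslam (2019) illustrate the difference. In the correct dimension, they recover configurations almost perfectly from landmark rankings reduced to comparisons between neighbors in rank. They then embed images and text in far fewer dimensions than the data have, and report that their method sometimes preserves order better than latent semantic analysis. This raises two questions. Can fine comparisons still be fitted when dimensions are missing? And how much of the overall order can be kept?

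Our contributions address these in turn.

1. **Close triplets need every dimension.** For a large enough sample from any bounded density on a ball in $\mathbb R^D$, $D\ge2$, every embedding in $\mathbb R^{D-1}$ is near chance on nearly tied triplets (Theorem 1). The worst-case accuracy on triplet sets realizable in $\mathbb R^D$ is therefore $1$ for $d\ge D$ and $1/2$ for $1\le d<D$.
2. **The overall order always survives in part.** Every tie-free dataset has a planar embedding with average Kendall's $\tau$ at least $1/(80(D+1))$ (Theorem 2). Some datasets allow only $O(d/D)$ in $\mathbb R^d$ (Theorem 3). This determines the worst case up to constants for each fixed $d\ge2$. For growing $d$ we match the bound on sign-symmetric data (Theorem 4), and leave arbitrary data open.

**Our Approach.** A head is a viewpoint from which the other objects are ranked. Up to an $\epsilon$ fraction of comparisons, a configuration in $\mathbb R^d$ offers only $O(\epsilon^{-d})$ different viewpoints. On triplets within $\delta$ of a tie, the data have about $\delta^{-D}$ weakly correlated viewpoints. Comparing the two counts at every scale detects a single missing dimension.

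### 1.1. Related Work

Kleindessner & von Luxburg (2014) and Arias-Castro (2017) prove recovery results in the correct dimension. Ellenberg & Jain (2019) connect recovery rates to nearly isosceles triangles, and we use their notion of a near tie. Bilu & Linial (2005) show that preserving an entire distance order can take $\Omega(n)$ dimensions. Alon et al. (2008) relax the problem by ignoring close comparisons.

The nearest result to ours is by Arvanitakis et al. (2026). They construct triplet sets realizable in $\mathbb R^D$ on which accuracy falls to about $1/2$ when $d$ is a sufficiently small constant fraction of $D$. Theorem 1 moves this threshold to its final position, $d=D-1$, and finds the effect in every bounded density on a ball. The cost is that our instances are very large when $D$ is large. In communication complexity, Hatami et al. (2020) show that matrices of sign-rank three can be nearly uncorrelated with all rectangles under a suitable distribution. We must handle predictors whose rank is just one below that of the target.

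Our tools are classical. We use the packing lemma of Haussler (1995) and the chaining method of Dudley (1967). Matoušek (1995) chained over packings to bound halfspace discrepancy, and averaging over hyperplanes is central to Alexander (1990). Theorem 2 starts from the average-margin argument of Forster (2002) and hyperplane rounding (Goemans & Williamson, 1995). The use of midpoints in Theorem 3 resembles constructions of induced matchings (Alon et al., 2012).

## 2. Close Triplets Need Every Dimension

### 2.1. Triplet Selection

The *margin* of a triplet is the signed distance from its head to the bisector of the other two points:
$$m(a,b,c)=\frac{\|y_a-y_c\|^2-\|y_a-y_b\|^2}{2\|y_b-y_c\|}.$$
Let $\mathcal T_\delta$ be the set of triplets with $0<m(a,b,c)\le\delta$. The data satisfy all of them.

Our bound covers more than Euclidean embeddings. A *rank-$r$ predictor* assigns vectors $u_a\in\mathbb R^r$ to objects and $w_{bc}=-w_{cb}\in\mathbb R^r$ to pairs. It satisfies $(a,b,c)$ if $\langle u_a,w_{bc}\rangle>0$. An embedding in $\mathbb R^d$ is a rank-$(d+1)$ predictor, with
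$$u_a=(x_a,1),\qquad w_{bc}=\big(2(x_b-x_c),\ \|x_c\|^2-\|x_b\|^2\big).\tag{1}$$
Rank-$D$ predictors also include inner-product and cosine models in $\mathbb R^D$, and hyperbolic embeddings of dimension $D-1$.

**Theorem 1** (One missing dimension)**.** *Let $D\ge2$, and let $y_1,\dots,y_n$ be i.i.d. draws from a density bounded by $M$ on the unit ball of $\mathbb R^D$. There is $C=C(D,M)$ such that the following holds for all $\delta\in(0,\frac12]$ and $n\ge\delta^{-(D+5)}$. With probability at least $1-C/n$, the set $\mathcal T_\delta$ is nonempty and every rank-$D$ predictor satisfies at most a fraction*
$$\tfrac12+C\delta^{1/(2D)}$$
*of it. In particular, this bound holds for every embedding in $\mathbb R^{D-1}$.*

Taking $\delta$ small and then $n$ large gives the following.

**Corollary 1** (Exact threshold)**.** *For every $D\ge2$ and $\epsilon>0$, some finite set of triplets can be fully satisfied in $\mathbb R^D$, while no embedding in $\mathbb R^{D-1}$ satisfies more than a $\frac12+\epsilon$ fraction of it.*

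Both the dimension and the accuracy are optimal, since random points on a line satisfy half of any triplet set in expectation.

### 2.2. Geometric Insights

The proof of Theorem 1, given in Appendix A, sets two lemmas against each other. The first limits the viewpoints available to an embedding. It is Haussler's lemma applied to a hyperplane arrangement.

**Lemma 1** (Few viewpoints)**.** *Fix a probability distribution on a finite family of affine functions $\ell$ on $\mathbb R^r$. Give each $x\in\mathbb R^r$ the pattern $\ell\mapsto\mathbf 1[\ell(x)>0]$. For $\epsilon\in(0,1]$, one can choose at most $e(r+1)(2e/\epsilon)^r$ patterns so that every pattern disagrees with a chosen one with probability at most $\epsilon$.*

The second says that a large group of heads cannot share its answers on close triplets. Put $\phi(h)=\operatorname{sgn}(h)\mathbf 1[|h|\le\delta]$. Define $F_a(b,c)=\phi(m(a,b,c))$, and set $F_a(b,c)=0$ if $a\in\{b,c\}$. Norms and inner products of such functions use the uniform distribution on ordered pairs $b\ne c$.

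**Lemma 2** (Cancellation)**.** *In the setting of Theorem 1, with probability at least $1-C/n$, we have $|\mathcal T_\delta|\ge\delta n^3/C$, and every set $A$ of $\alpha n$ objects satisfies*
$$\Big\|\frac1n\sum_{a\in A}F_a\Big\|\le C\,\delta^{5/4}\alpha^{1-3/(4D)}.$$

Two heads at distance $\rho\gg\delta$ are seldom near the same bisector. When they are, their signs nearly cancel once we average over all hyperplanes. In $\mathbb R^D$, most pairs in a group of mass $\alpha$ are at distance at least of order $\alpha^{1/D}$. This is where the true dimension enters.

## 3. Embedding Any Dataset in the Plane

We now count all triplets equally. Put $\sigma_Y(a,b,c)=\operatorname{sgn}(\|y_a-y_c\|-\|y_a-y_b\|)$. Call $Y$ *tie-free* if $n\ge3$ and $\sigma_Y\neq0$ on all triples of distinct objects. Averaging over these triples, define
$$\tau(X,Y)=\mathbb E[\sigma_X\sigma_Y],\qquad \tau_d(Y)=\max_{X\in(\mathbb R^d)^n}\tau(X,Y).$$
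Without ties, $\tau(X,Y)$ is the average Kendall's $\tau$ of the heads' rankings. It equals $1-2p_{err}$ in the notation of Anderton & Aslam.

It is easier to work with models that give each object two vectors. Define
$$\beta_r(Y)=\max_{u_a,v_a\in\mathbb R^r}\mathbb E\big[\sigma_Y(a,b,c)\operatorname{sgn}\langle u_a,v_b-v_c\rangle\big].$$
A constant share of this advantage can be realized by distances.

**Lemma 3** (Scores to distances)**.** *For tie-free $Y$, we have $\tau_{r+2}(Y)\ge\beta_r(Y)/8$ and $\tau_2(Y)\ge\beta_1(Y)/16$.*

Each object is randomly assigned one of its two vectors, and noise at carefully chosen scales neutralizes the unwanted comparisons. Forster's theorem bounds $\beta_1$ from below, which gives the next result. Both proofs are in Appendix B.

**Theorem 2** (Universal planar embedding)**.** *Every tie-free $Y$ in $\mathbb R^D$ has*
$$\tau_2(Y)\ge\frac1{80(D+1)}.$$

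The bound does not depend on $n$, on a density, or on gaps between clusters.

## 4. A Worst-Case Dataset

For uniform points on a sphere, inner products computed from $d$ coordinates have correlation $\sqrt{d/D}$ with the true ones. One might expect every dataset to allow a Kendall's $\tau$ of that order. The worst case is quadratically smaller.

**Hiding the order.** Take $K\approx D/2$ classes of objects, and let each object hold one sign for every class. We arrange that the inner product of objects from classes $i$ and $j$ has sign $s_jt_i$, where $s$ and $t$ are their sign vectors. Predicting this product needs information from both objects, so the factor $\sqrt{d/D}$ is paid twice.

**Lemma 4** (Two-sided loss)**.** *Let $u_i,v_j:\{\pm1\}^K\to\mathbb R^r$ be arbitrary maps, for $i,j\in[K]$. For independent uniform $s,t\in\{\pm1\}^K$ and an absolute constant $C$,*
$$\sum_{i,j}\Big|\mathbb E\big[s_jt_i\operatorname{sgn}\langle u_i(s),v_j(t)\rangle\big]\Big|\le CrK.$$

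Call $Y$ *sign-symmetric* if negating any one coordinate maps its set of points to itself.

**Theorem 3** (Worst case)**.** *For each $D\ge3$ there is a tie-free, sign-symmetric $Y$ in $\mathbb R^D$ with $\tau_d(Y)\le Cd/D$ for all $d\ge1$, where $C$ is absolute.*

**Matching the bound.** By Theorems 2 and 3, the worst value of $\tau_d$ is $\Theta(1/D)$ for each fixed $d\ge2$. Within the sign-symmetric class, the dependence on $d$ is also tight.

**Theorem 4** (Sign-symmetric data)**.** *Every tie-free, sign-symmetric $Y$ in $\mathbb R^D$ has $\tau_d(Y)\ge d/(288D)$ for $2\le d\le D$.*

These three results are proved in Appendix C. We have not been able to remove the symmetry assumption.

**Conjecture 1.** *There is an absolute $c>0$ such that $\tau_d(Y)\ge cd/D$ for every tie-free $Y$ in $\mathbb R^D$ and $2\le d\le D$.*

## 5. Final Thoughts

What a missing dimension costs depends on which triplets are counted. Some advantage over chance always remains on the full set. On close triplets from a dense sample, one missing dimension removes essentially all of it, however good the optimizer.

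Besides Conjecture 1, the main open problem is to reduce the sample size in Theorem 1. In particular, the theorem does not cover neighbors in a landmark's ranking, whose margins are typically of order $1/n$.

## References

Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

Alon, N., Bădoiu, M., Demaine, E., Farach-Colton, M., Hajiaghayi, M., and Sidiropoulos, A. Ordinal embeddings of minimum relaxation. *ACM Trans. Algorithms*, 2008.

Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

Anderton, J. and Aslam, J. Scaling up ordinal embedding: A landmark approach. *ICML*, 2019.

Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 2017.

Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

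Bilu, Y. and Linial, N. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B*, 2005.

Dudley, R. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

Ellenberg, J. and Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

Hatami, H., Hosseini, K., and Lovett, S. Sign rank vs discrepancy. *CCC*, 2020.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

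Kleindessner, M. and von Luxburg, U. Uniqueness of ordinal embedding. *COLT*, 2014.

Matoušek, J. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proofs for Section 2

Here the positive constants $c,C$ depend only on $D$ and $M$, and may change between uses.

### Proof of Lemma 1

Haussler (1995) proves the stated covering bound for every family of Boolean functions of VC dimension at most $r$. So it suffices to show that no $r+1$ functions $\ell_0,\dots,\ell_r$ are shattered.

Their linear parts are dependent, so $\sum_i\lambda_i\ell_i$ equals a constant $\gamma$ for some $\lambda\ne0$. After possibly negating $\lambda$, either $\gamma<0$, or $\gamma=0$ and some $\lambda_i>0$. Suppose $\ell_i(x)>0$ exactly when $\lambda_i>0$. Then every term $\lambda_i\ell_i(x)$ is nonnegative, and those with $\lambda_i>0$ are positive. This contradicts both cases. ∎

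### Proof of Lemma 2

Write $m(a,b,c)=\langle\theta,y_a\rangle-\omega$, where
$$\theta=\frac{y_b-y_c}{\|y_b-y_c\|},\qquad \omega=\Big\langle\theta,\frac{y_b+y_c}2\Big\rangle.$$
With $(\theta,\omega)$ formed from two fresh draws, define
$$\Gamma(y,y')=\mathbb E\big[\phi(\langle\theta,y\rangle-\omega)\,\phi(\langle\theta,y'\rangle-\omega)\big].$$

**Step 1: properties of the sample.** With probability at least $1-C/n$:

- (i) $|\mathcal T_\delta|\ge c\delta n^3$.
- (ii) For every $a$ and $\rho\ge\delta$, at most $C\rho^Dn$ points lie within $\rho$ of $y_a$.
- (iii) For all $a,a'$, we have $|\langle F_a,F_{a'}\rangle-\Gamma(y_a,y_{a'})|\le C\delta^3$.

We use Hoeffding's (1963) inequality: a U-statistic of order at most three with kernel in $[-1,1]$ deviates from its mean by more than $\eta$ with probability at most $2e^{-cn\eta^2}$.

For (i), let $\Delta=\|y_a-y_c\|^2-\|y_a-y_b\|^2$ and $0<h\le1$. Given $y_a$, the two squared distances are i.i.d. in $[0,4]$. Cut this range into at most $5/h$ intervals of length at most $h$. By Cauchy–Schwarz, both fall in the same interval with probability at least $h/5$. Thus $\Pr[|\Delta|\le h]\ge h/5$.

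Given $y_b,y_c$ at distance $\rho$, the event $|\Delta|\le h$ confines $y_a$ to a slab of width $h/\rho$. Hence
$$\Pr[|\Delta|\le h,\ \rho<\rho_0]\le Ch\,\mathbb E\big[\rho^{-1}\mathbf 1[\rho<\rho_0]\big]\le Ch\rho_0^{D-1}.$$
Fix a constant $\rho_0\le\frac12$ making this at most $h/10$, and take $h=2\rho_0\delta$. Then $\Pr[|m|\le\delta]\ge h/10$. The margin is symmetric and almost surely nonzero, so $\Pr[0<m\le\delta]\ge c\delta$. Hoeffding's inequality gives (i) except with probability $2e^{-cn\delta^2}$.

For (ii), it suffices to treat $\rho=2^j\delta\le4$. Given $y_a$, the count has mean at most $C\rho^Dn$. After enlarging $C$, a Chernoff bound gives failure probability at most $e^{-n\delta^D}$ for each $a$ and $j$.

For (iii), condition on $y_a,y_{a'}$. The average over pairs avoiding $a,a'$ is a U-statistic with mean $\Gamma(y_a,y_{a'})$. The remaining pairs form a fraction $O(1/n)=O(\delta^3)$. So the failure probability is at most $2e^{-cn\delta^6}$ for each $a,a'$.

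Both $n\delta^6$ and $n\delta^D$ are at least a fixed positive power of $n$. A union bound completes Step 1.

**Step 2: averaging over hyperplanes.** The midpoint and difference of two fresh draws have joint density at most $M^2$ on a bounded set. Integrate out the length of the difference and the components of the midpoint orthogonal to $\theta$. This shows that $(\theta,\omega)$ has density at most $C$ with respect to uniform measure on the sphere times Lebesgue measure on $\mathbb R$.

By (iii), and then by applying this density bound to a nonnegative square,
$$\begin{aligned}\Big\|\frac1n\sum_{a\in A}F_a\Big\|^2&\le C\delta^3\alpha^2+\mathbb E\Big(\frac1n\sum_{a\in A}\phi(\langle\theta,y_a\rangle-\omega)\Big)^2\\&\le C\delta^3\alpha^2+\frac C{n^2}\sum_{a,a'\in A}k(\|y_a-y_{a'}\|).\end{aligned}\tag{2}$$
Here
$$k(\rho)=\int_{-1}^1\psi(\rho h)\,p(h)\,dh,\qquad \psi(h)=\int_{\mathbb R}\phi(\omega)\phi(\omega+h)\,d\omega,$$
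and $p(h)\propto(1-h^2)^{(D-3)/2}$ is the density of one coordinate of a uniform unit vector.

The function $\psi$ is bounded by $2\delta$ and vanishes outside $[-2\delta,2\delta]$. Also $\int\psi=(\int\phi)^2=0$. For $\rho\ge4\delta$ we may therefore replace $p(h)$ by $p(h)-p(0)$ in the definition of $k$. Since $p$ is Lipschitz on $[-\frac12,\frac12]$, this gives $|k(\rho)|\le C\delta(\delta/\rho)^2$. For every $\rho$ we also have $|k(\rho)|\le2\delta$. Together these imply
$$|k(\rho)|\le C\delta^{5/2}\max(\delta,\rho)^{-3/2}.\tag{3}$$

**Step 3: summing over heads.** Fix $a$. Put $\rho_{a'}=\max(\delta,\|y_a-y_{a'}\|)$ and $R=\alpha^{1/D}$. We bound the terms with $\rho_{a'}\ge R$ directly, and group the others dyadically using (ii):
$$\frac1n\sum_{a'\in A}\rho_{a'}^{-3/2}\le\alpha R^{-3/2}+C\sum_{j\ge0:\,2^j\delta<R}(2^j\delta)^{D-3/2}\le C\alpha^{1-3/(2D)}.$$
By (3), the right side of (2) is at most $C\delta^{5/2}\alpha^{2-3/(2D)}$. Taking square roots finishes the proof. ∎

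### Proof of Theorem 1

Assume the event of Lemma 2 and fix any rank-$D$ predictor. Put $G_a(b,c)=\mathbf 1[\langle u_a,w_{bc}\rangle>0]$ and
$$S=\frac1n\sum_a\langle F_a,G_a\rangle.$$
Then $n^2(n-1)S$ is the number of satisfied triplets in $\mathcal T_\delta$ minus the number strictly reversed. The satisfied fraction is therefore at most
$$\frac12+\frac{n^2(n-1)S}{2|\mathcal T_\delta|}.$$
Since $|\mathcal T_\delta|\ge\delta n^3/C$, it suffices to prove $S\le C\delta^{1+1/(2D)}$.

**Nets.** After a positive rescaling, each nonzero $u_a$ has a coordinate equal to $\pm1$. It then lies in one of $2D$ affine spaces of dimension $D-1$. Apply Lemma 1 in each of them, and add the zero pattern. For every $j\ge0$ this gives a set $\mathcal N_j$ of at most $C2^{j(D-1)}$ patterns. The pattern of any $u\in\mathbb R^D$ disagrees with some member of $\mathcal N_j$ on at most a $2^{-j}$ fraction of pairs.

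Let $J$ be the least integer with $2^{-J}\le\delta^{1+1/(2D)}$. Let $\pi_J(a)$ be the member of $\mathcal N_J$ nearest to $G_a$. For $0\le j<J$, let $\pi_j(a)$ be the member of $\mathcal N_j$ nearest to $\pi_{j+1}(a)$, breaking ties in a fixed way. With $\pi_{-1}=0$,
$$G_a=(G_a-\pi_J(a))+\sum_{j=0}^J\big(\pi_j(a)-\pi_{j-1}(a)\big).$$
Because $|F_a|\le1$, the first term contributes at most $2^{-J}$ to $S$.

**One scale.** Partition the heads by the value of $\pi_j(a)$, into groups of masses $\alpha_1,\dots,\alpha_Q$ with $Q\le|\mathcal N_j|$. Within a group, $\pi_j(a)-\pi_{j-1}(a)$ is one fixed function, of norm at most $2^{(1-j)/2}$. By Cauchy–Schwarz, Lemma 2 and concavity, scale $j$ contributes at most
$$C2^{-j/2}\delta^{5/4}\sum_{q}\alpha_q^{1-3/(4D)}\le C2^{-j/2}\delta^{5/4}Q^{3/(4D)}\le C\delta^{5/4}\,2^{j(D-3)/(4D)}.$$

**All scales.** We sum over $0\le j\le J$.

- For $D=2$ the sum is at most $C\delta^{5/4}$.
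- For $D=3$ it is at most $C(J+1)\delta^{5/4}\le C\delta^{7/6}$.
- For $D\ge4$ the last term dominates. Since $(1+\frac1{2D})\frac{D-3}{4D}\le\frac14-\frac5{8D}$, the sum is at most $C\delta^{1+5/(8D)}$.

In each case $S\le C\delta^{1+1/(2D)}$. The claim for embeddings follows from (1). ∎

## Appendix B. Proofs for Section 3

### Proof of Lemma 3

Take vectors attaining $\beta_r$. Independently give each object a role, H with probability $p$ and T otherwise, and a uniform number $\xi_a\in[1,2]$. After these draws, choose $\eta>0$ so small that every comparison below has its limiting sign as $\eta\to0$.

We will use the following symmetry. Suppose that, on an event invariant under exchanging the draws of $b$ and $c$, this exchange reverses $\sigma_X(a,b,c)$. Then that event contributes zero to $\mathbb E\,\sigma_X(a,b,c)$.

**Dimension $r+2$.** Take $p=\frac12$ and set
$$x_a=(\eta u_a,\ \xi_a,\ 0)\ \text{ in role H},\qquad x_a=(\eta^4v_a,\ 0,\ \eta^3\xi_a)\ \text{ in role T}.$$
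If $(a,b,c)$ have roles HTT, then
$$\|x_a-x_c\|^2-\|x_a-x_b\|^2=2\eta^5\langle u_a,v_b-v_c\rangle+\eta^6(\xi_c^2-\xi_b^2)+O(\eta^8).$$
The expected sign is $\operatorname{sgn}\langle u_a,v_b-v_c\rangle$, including when this is zero.

For any other roles, the last two coordinates almost surely decide the comparison. They depend only on the draws, so these cases together contribute zero. Thus $\mathbb E\,\tau(X,Y)=\beta_r/8$, and some draw achieves at least this value.

**The plane.** For $r=1$ we may assume $u_a\in\{\pm1\}$, since a zero can be replaced by the better of the two signs. Take $p=\frac18$ and set
$$x_a=(u_a(2+\xi_a),\ 0)\ \text{ in role H},\qquad x_a=(\eta^3v_a,\ \eta^2\xi_a)\ \text{ in role T}.$$
There are four cases.

- If the head has role T, the draws alone decide the comparison. The total contribution is zero.
- Roles HTT give expected sign $\operatorname{sgn}(u_a(v_b-v_c))$, as above.
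- Roles HHT and HTH give signs $u_au_b$ and $-u_au_c$. These sum to $2\operatorname{sgn}(u_a(u_b-u_c))$.
- Roles HHH give expected sign $\operatorname{sgn}(u_a(u_b-u_c))$.

Therefore
$$\mathbb E\,\tau(X,Y)=p(1-p)^2\beta_1+p^2(2-p)\,\mathbb E\big[\sigma_Y\operatorname{sgn}(u_a(u_b-u_c))\big].$$
The last expectation is at least $-\beta_1$, because $(-u,u)$ is an admissible pair in the definition of $\beta_1$. Hence $\mathbb E\,\tau(X,Y)\ge\frac{49-15}{512}\beta_1\ge\beta_1/16$. ∎

### Proof of Theorem 2

**Repeated objects.** We always have $\beta_r\ge1/n$: reproduce the ranking of one head exactly, and set all other $u_a$ to zero. Now suppose some choice of vectors in $\mathbb R^r$ has correlation at least $\gamma>0$ with $\sigma_Y$ when $b\neq c$ and the head ranges over *all* $n$ objects. Then
$$\beta_r\ge\gamma/3.\tag{4}$$
For $n\ge3/\gamma$, deleting the heads $b,c$ leaves correlation at least $(\gamma n-2)/(n-2)\ge\gamma/3$. For smaller $n$, use $\beta_r\ge1/n$.

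**Average margin.** By Lemma 3, it suffices to show $\beta_1\ge1/(5(D+1))$. We may assume $n\ge D+1$. Since $Y$ is tie-free, we can perturb it without changing $\sigma_Y$ so that any $D+1$ of the vectors $z_a=(y_a,1)$ are independent. For such vectors, Forster (2002) gives an invertible matrix $B$ for which the unit vectors $u_a=Bz_a/\|Bz_a\|$ satisfy
$$\frac1n\sum_au_au_a^\top=\frac I{D+1}.$$

Put $v_b=B^{-\top}(2y_b,-\|y_b\|^2)$ and $e_{bc}=(v_b-v_c)/\|v_b-v_c\|$. Then $\sigma_Y(a,b,c)=\operatorname{sgn}\langle u_a,e_{bc}\rangle$. For a standard Gaussian vector $g$, the hyperplane rounding identity gives
$$\sigma_Y(a,b,c)\,\mathbb E_g\operatorname{sgn}\big(\langle g,u_a\rangle\langle g,v_b-v_c\rangle\big)=\frac2\pi\arcsin|\langle u_a,e_{bc}\rangle|\ge\frac2\pi\langle u_a,e_{bc}\rangle^2.$$
The right side has mean $2/(\pi(D+1))$ over all heads. So for some $g$, the scalars $\langle g,u_a\rangle$ and $\langle g,v_a\rangle$ achieve this correlation. By (4), $\beta_1\ge2/(3\pi(D+1))\ge1/(5(D+1))$. ∎

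## Appendix C. Proofs for Section 4

Constants in this appendix are absolute. We use the following consequence of Dudley's inequality (see Vershynin, 2018, Theorem 8.1.6). Let $Z\subset\mathbb R^K$ be finite and contain $0$. Suppose that for each $\eta\in(0,1]$ it is covered by $(C/\eta)^{Cr}$ balls of radius $\eta R$. Then for uniform $s\in\{\pm1\}^K$ and $\rho\in(0,1]$,
$$\mathbb E\max_{z\in Z,\ \|z\|\le\rho R}\langle s,z\rangle^2\le C'rR^2\rho^2\ln(e/\rho).\tag{5}$$

### Proof of Lemma 4

Since $\operatorname{sgn}(h)=\mathbf 1[h>0]-\mathbf 1[-h>0]$, we may replace the sign by $G(u,v)=\mathbf 1[\langle u,v\rangle>0]$. Define
$$H_{ij}(u)=\mathbb E_t\big[t_iG(u,v_j(t))\big],\qquad \epsilon_j(u,u')=\Pr_t\big[G(u,v_j(t))\ne G(u',v_j(t))\big],$$
$$g_{ij}=\max_{u,u'\in\mathbb R^r}\frac{|H_{ij}(u)-H_{ij}(u')|}{\epsilon_j(u,u')^{1/8}},$$
with $0/0=0$. Only finitely many patterns occur, so the maximum is attained.

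**Step 1: $\sum_ig_{ij}^2\le Cr$ for each $j$.** Let $(p_i,p_i')$ attain $g_{ij}$. For $\kappa\in\{1,\frac12,\frac14,\dots\}$, let $I$ be the set of $i$ with $\kappa/2<\epsilon_j(p_i,p_i')\le\kappa$. For $i\in I$ put $h_i=H_{ij}(p_i)-H_{ij}(p_i')$. Let $R=\|h\|$, which we may assume is positive, and define
$$z(v)=\Big(h_i\big(G(p_i,v)-G(p_i',v)\big)\Big)_{i\in I},$$
with zeros in the coordinates outside $I$. Then $z(0)=0$ and $\|z(v)\|\le R$. Moreover,
$$\mathbb E_t\|z(v_j(t))\|^2\le\kappa R^2,\qquad \mathbb E_t\langle t,z(v_j(t))\rangle=R^2.$$

Give each of $p_i,p_i'$ probability $h_i^2/(2R^2)$. Then $\|z(v)-z(v')\|^2$ is at most $4R^2$ times the probability that $G(\cdot,v)$ and $G(\cdot,v')$ disagree. By Lemma 1, the set of all $z(v)$ meets the hypothesis of (5).

By Markov's inequality, $\|z(v_j(t))\|>\kappa^{1/4}R$ has probability at most $\kappa^{1/2}$. On this event, use Cauchy–Schwarz and (5) with $\rho=1$. Off it, use (5) with $\rho=\kappa^{1/4}$. We obtain
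$$R^2\le CR\sqrt r\,\kappa^{1/4}\sqrt{\ln(e/\kappa)}.$$
Consequently
$$\sum_{i\in I}g_{ij}^2\le(\kappa/2)^{-1/4}R^2\le Cr\kappa^{1/4}\ln(e/\kappa).$$
Summing over $\kappa$ proves Step 1.

**Step 2: averaging over $s$.** Fix $i$ and put $R_i^2=\sum_jg_{ij}^2$. We claim that
$$\sum_j\big|\mathbb E_s[s_jH_{ij}(u_i(s))]\big|\le C\sqrt r\,R_i.\tag{6}$$
Since $H_{ij}(0)=0$, this is immediate if $R_i=0$. Otherwise choose signs $\lambda_j$ that remove the absolute values, and put $z(u)=(\lambda_jH_{ij}(u))_j$. By Jensen's inequality,
$$\|z(u)-z(u')\|^2\le\sum_jg_{ij}^2\,\epsilon_j(u,u')^{1/4}\le R_i^2\Big(\sum_j\frac{g_{ij}^2}{R_i^2}\,\epsilon_j(u,u')\Big)^{1/4}.$$
The inner sum is a disagreement probability under a mixture of the distributions of $v_j(t)$. So Lemma 1 again gives the hypothesis of (5), and taking $u'=0$ gives $\|z(u)\|\le R_i$. The left side of (6) equals $\mathbb E_s\langle s,z(u_i(s))\rangle$, so (6) follows from (5) with $\rho=1$.

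Finally, Step 1 gives $\sum_iR_i\le\sqrt K\,\big(\sum_{i,j}g_{ij}^2\big)^{1/2}\le CK\sqrt r$. Summing (6) over $i$ proves the lemma. ∎

### Proof of Theorem 3

**The dataset.** Let $K=\lfloor(D+1)/2\rfloor$ and $\eta=1/10$. Use $2K-1$ coordinates indexed by $k=2,\dots,2K$, and leave any remaining coordinate zero. There is one object for each class $i\in[K]$ and each sign vector $\zeta\in\{\pm1\}^{2K-1}$. Its position is the unit vector proportional to
$$\big(\zeta_k\,\eta^{(k-2i)^2}\big)_{k=2}^{2K}.$$

We have $(k-2i)^2+(k-2j)^2=2(i-j)^2+2(k-i-j)^2$, and $\sum_{h\in\mathbb Z\setminus\{0\}}\eta^{2h^2}<0.03$. So for $a$ in class $i$ and $b$ in class $j$, coordinate $i+j$ dominates the inner product:
$$\langle y_a,y_b\rangle=\lambda_{ab}\,\zeta_{i+j}(a)\,\zeta_{i+j}(b)\,\eta^{2(i-j)^2},\qquad \lambda_{ab}\in[0.9,1.1].$$
If $c$ is in class $l$, it follows that
$$|i-j|<|i-l|\quad\Longrightarrow\quad\sigma_Y(a,b,c)=\zeta_{i+j}(a)\,\zeta_{i+j}(b).\tag{7}$$

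To remove ties, perturb the $2K-1$ coordinate magnitudes of each class. For distinct $a,b,c$, the quantity $\|y_a-y_c\|^2-\|y_a-y_b\|^2$ is a nonzero polynomial in these magnitudes. Indeed, if $j\ne l$, one of these two classes differs from $i$, and its squared magnitudes appear. If $j=l$, the polynomial is $2\langle y_a,y_b-y_c\rangle$, and $\zeta(b)\ne\zeta(c)$. A small generic perturbation is therefore tie-free, and it preserves both (7) and sign symmetry.

**The bound.** Fix $X$ in $\mathbb R^d$. Drawing $a,b,c$ independently changes $\tau(X,Y)$ by $O(1/n)=O(1/K)$. The event $|i-j|=|i-l|$ has probability at most $2/K$. By symmetry in $b,c$ and by (7),
$$\tau(X,Y)\le\frac CK+2\,\mathbb E\Big[\mathbf 1\big[|i-j|<|i-l|\big]\,\zeta_{i+j}(a)\,\zeta_{i+j}(b)\,\sigma_X(a,b,c)\Big].$$

Condition on $c$. For every class $i$, also condition on the signs outside positions $i+1,\dots,i+K$, separately for $a$ and for $b$. The remaining signs $s_j=\zeta_{i+j}(a)$ and $t_i=\zeta_{i+j}(b)$ form independent uniform vectors. By (1), $\sigma_X(a,b,c)=\operatorname{sgn}\langle u_i(s),v_j(t)\rangle$ for some maps into $\mathbb R^{d+1}$. Each pair $(i,j)$ has probability $K^{-2}$, so Lemma 4 bounds the conditional expectation by $C(d+1)/K$. Since $K\ge D/2$, the theorem follows. ∎

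### Proof of Theorem 4

Let $1\le r\le D$. Split the coordinates into $q=\lceil D/r\rceil$ groups of size at most $r$, with coordinate projections $P_1,\dots,P_q$. For $b\ne c$ and any head $a$, write
$$\|y_a-y_c\|^2-\|y_a-y_b\|^2=h_0+\sum_{j=1}^qh_j,$$
where $h_0=\|y_c\|^2-\|y_b\|^2$ and $h_j=2\langle P_jy_a,P_j(y_b-y_c)\rangle$. Each $\operatorname{sgn}h_j$, including $j=0$, has the form allowed in the definition of $\beta_r$.

Multiply the groups of $y_a$ by independent uniform signs $s_j$. This preserves the uniform distribution on heads. The true answer becomes
$$f(s)=\operatorname{sgn}\Big(h_0+\sum_js_jh_j\Big),$$
which is never zero. By symmetry of the sum, $\mathbb E[f\operatorname{sgn}h_0]=|\mathbb Ef|$. By monotonicity, $\mathbb E[f\operatorname{sgn}(s_jh_j)]$ is the probability that flipping $s_j$ changes $f$. The Poincaré inequality on the cube (O'Donnell, 2014) says that these probabilities sum to at least $1-(\mathbb Ef)^2$.

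The $q+1$ correlations therefore sum to at least $|\mathbb Ef|+1-(\mathbb Ef)^2\ge1$. After averaging over $a,b,c$, one of them is at least $1/(q+1)\ge r/(3D)$. By (4), $\beta_r\ge r/(9D)$.

For $d=2$, Lemma 3 gives $\tau_2\ge1/(144D)$. For $d\ge3$, take $r=d-2\ge d/3$ to get $\tau_d\ge d/(216D)$. Both are at least $d/(288D)$. ∎
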